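# Ranking Aggregation via Gossip without a Common Clock: A Square-Root Breakdown Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip lets $N$ voters compute a consensus ranking by repeatedly averaging embeddings of their ballots. Its robustness guarantees describe the network at one instant, although asynchronous nodes need not read their results at the same instant. We ask how many corrupted ballots are needed to make every node output a wrong ranking, each at its own time, under the worst order of communication. The answer on the complete graph is $z\sqrt{2N}+O(\log N)$, and no graph needs fewer. The constant $z$ solves an explicit Gaussian equation involving only the centralized breakdown threshold of the voting rule. For Copeland's rule, about $0.7157\sqrt N$ voters can make every node output the reverse of the ranking held by all the others. On every graph of diameter $D$, $O(\sqrt{ND})$ corrupted ballots suffice, and this order cannot be improved.

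## 1 Introduction

*Ranking aggregation* turns the rankings of many voters into a single one. Le Caillec, van Elst, Colin and Clémençon [1] showed how a network can do this without a server, for the generalized scoring rules of [2]. Each voter embeds its ballot in a Euclidean space, neighbors average their vectors as in [3], and each node decodes its own vector into a ranking. The same authors bound the breakdown function [4] of this procedure, which is the fraction of ballots that must be corrupted to move the result. They also treat a time-dependent version, for the average of the honest states at a given iteration.

These guarantees refer to a common instant, at which corrupted ballots have limited reach. Their total weight is conserved, so $b$ of them can have weight at least $r$ at no more than $b/r$ nodes. Misleading everyone simultaneously therefore takes a constant fraction of the electorate.

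An asynchronous node, however, may be queried or decide to stop at a time of its own. Conservation then gives no protection, because the weight that misled one node can move on and mislead another. Some loss is unavoidable, since averaging is irreversible. *How many nodes can the same corrupted ballots mislead, one after another?*

**Contributions.** *(i)* For every graph and every order of communication, we prove that $b$ corrupted ballots mislead $O(b^2)$ nodes, with an explicit leading constant (Proposition 1). *(ii)* We show that a greedy order attains this constant. This determines the number of ballots needed to mislead the complete graph up to an additive $O(\log N)$ (Theorem 1). *(iii)* We show that $O(\sqrt{ND})$ ballots suffice on every graph of diameter $D$, and we give trees on which this many are needed (Theorem 2). The tolerable fraction of corrupted ballots thus vanishes whenever $D=o(N)$.

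**Other related work.** Worst-case sequences of pairwise averages were studied by Häggström [5], Häggström and Hirscher [6], and Gollin et al. [7], who bound the weight that can be brought to a given node or set at one time. On the complete graph, a constant number of sources can bring any single node above a fixed level, so such bounds do not answer our question. We borrow from [7] the idea of an invariant indexed by all sets of nodes.

The closest result is that of Fritz and Rivera [8]. They find the best way to move water from $b$ full tanks to $b$ empty ones by pairwise equilibration. Their strategy is a countercurrent exchange, which also appears in thermodynamics [9], and it leaves an amount of order $\sqrt b$ behind. Our attack is built from the same sweeps. Repeating their transfer and re-equalizing each time would reach about $b^{3/2}$ nodes. To our knowledge, the quadratic law, its constant, and its dependence on the diameter are new.

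The bound on total movement in Lemma D.2 is in the spirit of Chazelle's $s$-energy [10]. Random orders of communication are studied in [3, 11]. Byzantine nodes, which may also falsify messages, are considered in [12].

## 2 Background and preliminaries

We write $\mathfrak S_n$ for the set of rankings of $n\ge2$ alternatives, $d_\tau$ for the Kendall-$\tau$ distance, and $\Phi$ for the standard normal distribution function. The graph $\mathcal G=(V,E)$ is connected and has $N\ge2$ nodes.

**Score gossip.** As in [1], a rule consists of an embedding $\phi:\mathfrak S_n\to\mathbb R^I$ and an aggregation map $\psi:\mathbb R^I\to\mathbb R^n$. A node in state $\mathbf x$ outputs the ranking $R(\mathbf x)$ obtained by sorting $\psi(\mathbf x)$. A *schedule* is a finite sequence of edges. At step $t$, both endpoints of the $t$-th edge replace their states by their average. Every schedule has positive probability under the randomized algorithm of [1].

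**Adversarial model.** A set $B$ of $b$ corrupted nodes casts arbitrary ballots and then follows the protocol. The honest nodes start from a common state $\mathbb E_P\phi$, where $P$ is a distribution on $\mathfrak S_n$, and we set $\sigma_\star=R(\mathbb E_P\phi)$. This covers unanimous honest voters, as well as honest voters who have converged before the corrupted nodes join. Corollary 1 treats arbitrary ballots.

Let $\mathbf c(t)$ be the result of running the schedule on the indicator vector of $B$. We call $c_v(t)\in[0,1]$ the *level* of node $v$. By linearity,
$$\mathbf x_v(t)=(1-c_v(t))\,\mathbb E_P\phi+c_v(t)\,\mathbb E_Q\phi, \tag{1}$$
where $Q$ is a distribution on the corrupted ballots that depends on $v$ and $t$.

**Definition 1 (Threshold).** The rule has *threshold* $r\in(0,1)$ at $P$ and distance $\delta\ge1$ if the inequality
$$d_\tau\big(R((1-c)\,\mathbb E_P\phi+c\,\mathbb E_Q\phi),\sigma_\star\big)\ge\delta$$
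fails for all $Q$ when $c<r$, and holds for some fixed point mass $Q$ whenever $c>r$.

**Example 1 (Borda method).** Let $\Delta>0$ be the smallest gap between two average ranks under $P$. Contamination $c$ leaves every gap at least $(1-c)\Delta-c(n-1)$. Equality holds for the closest pair when the corrupted ballot puts its loser first and its winner last. Hence $r=\Delta/(\Delta+n-1)$ for $\delta=1$. For unanimous voters, $r=1/n$.

**Example 2 (Copeland method).** For unanimous voters, $r=1/2$ for every $\delta\le\binom n2$, as the reversed ballot shows. More generally, suppose that the pairwise probabilities $p_{ij}$ of $P$ agree with $\sigma_\star$, and that $\rho=\min|p_{ij}-1/2|>0$ is attained at a pair adjacent in $\sigma_\star$. Then $r=2\rho/(1+2\rho)$ for $\delta=1$. No majority changes below this level, and above it the ballot that swaps that pair becomes the majority order.

## 3 The anytime breakdown function

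Fix a rule with threshold $r$ at $P$ and $\delta$.

**Definition 2 (Anytime breakdown function).** A node $v$ is *misled* if $d_\tau(R(\mathbf x_v(t)),\sigma_\star)\ge\delta$ for some $t$. Let $b^\star(\mathcal G)$ be the least $b$ for which some set $B$, corrupted ballots and schedule mislead every honest node. The *anytime breakdown function* is $b^\star(\mathcal G)/N$, viewed as a function of $\delta$.

By (1), a misled node must reach level $r$. Conversely, with the ballot of Definition 1, every node whose level exceeds $r$ is misled.

Let $z_r$ be the unique positive solution of
$$\frac{z\,\Phi(z)}{\Phi'(z)}=\frac r{1-r}. \tag{2}$$
Below, $C_r$ denotes a constant that depends only on $r$. All proofs are given in the appendices.

**Proposition 1.** *Consider any graph and any schedule. If $m\ge1$ honest nodes each reach level at least $r$ at some time, then*
$$b\ \ge\ 2rm\binom{2m}{m}4^{-m}\ \ge\ r\sqrt m \qquad\text{and}\qquad b\ \ge\ z_r\sqrt{2m}-C_r .$$

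The first bound is fully explicit. The second is sharp up to a logarithmic term, as the following schedule shows.

> **Algorithm 1: Greedy schedule on the complete graph.**
>
> For each honest node $v$ in turn:
> 1. List the nodes of positive level in increasing order of level.
> 2. Average $v$ with them one at a time. Stop when $c_v>r$ or the list is exhausted.

Each node thus takes what it can from the least contaminated nodes before it draws on the most contaminated ones.

**Theorem 1.** *For the complete graph $K_N$,*
$$z_r\sqrt{2N}-C_r\ \le\ b^\star(K_N)\ \le\ z_r\sqrt{2N}+C_r\log N .$$
*The lower bound holds for every graph on $N$ nodes, and the upper bound is achieved by Algorithm 1.*

Table 1 evaluates the constant.

| Rule | Threshold $r$ | $\lim_N b^\star(K_N)/\sqrt N$ |
|---|---|---|
| Copeland, any $\delta\le\binom n2$ | $1/2$ | $\approx0.7157$ |
| Borda, $n=10$, $\delta=1$ | $1/10$ | $\approx0.1172$ |
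| Borda, large $n$, $\delta=1$ | $1/n$ | $\sim 2/(n\sqrt\pi)$ |

*Table 1: Anytime breakdown for unanimous honest voters.*

For Copeland's rule, the result needs no assumption on the electorate.

**Corollary 1.** *Run Copeland gossip on arbitrary ballots, and let $\beta=\sqrt2\,z_{1/2}\approx0.7157$. There is an absolute constant $C$ with the following properties.*

1. *On any graph, suppose that every node estimates at some time that at least half of the voters prefer $i$ to $j$. Then at least $\beta\sqrt N-C$ voters do.*
2. *On $K_N$, if at least $\beta\sqrt N+C\log N$ voters cast the ballot $\sigma$, then some schedule makes every node output $\sigma$ at some time.*

A majority reported by all $N$ nodes, at times that are not coordinated, therefore certifies only about $\beta\sqrt N$ votes.

**Remark 1 (Physical interpretation).** The following picture explains (2) but is not used in the proofs. Under Algorithm 1, the sorted levels approximately follow the heat equation, with one unit of time per turn. The unused corrupted nodes act as a solid that melts to keep the boundary at level $r$, each releasing heat $1-r$. This is a Stefan problem [13]. Its similarity solution has its front at distance $z\sqrt{2t}$, and (2) is the heat balance at the front.

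## 4 Dependence on the communication graph

Algorithm 1 uses many edges, so one might hope that sparse networks are safe. They are not, unless their diameter is large.

**Theorem 2.** *Every graph with $N$ nodes and diameter $D$ satisfies*
$$b^\star(\mathcal G)\le\frac{4\sqrt{N(D+1)}}{1-r}.$$
*If $\mathcal G$ consists of at least two paths of equal length attached to a common hub, then*
$$b^\star(\mathcal G)\ge\frac{r\sqrt{ND}}{130}.$$

On graphs of logarithmic diameter, including bounded-degree expanders and balanced binary trees, Theorems 1 and 2 place $b^\star$ between $\sqrt N$ and $\sqrt{N\log N}$, up to constants. On the square grid, $b^\star=O(N^{3/4})$.

**Remark 2 (Accelerated gossip).** Proposition 1 has no counterpart for the accelerated synchronous algorithm of [1]. After one plain step, that algorithm iterates $\mathbf x(t+1)=\alpha\mathbf W\mathbf x(t)+(1-\alpha)\mathbf x(t-1)$, with $\alpha\ge2/(1+\sqrt\lambda)$ and $\lambda$ the absolute spectral gap of $\mathbf W$. Take an odd cycle with weights $1/2$, so that $\lambda\le\pi^2/(2N^2)$, and corrupt one node. By induction, a node at distance $t\ge1$ from it has, at round $t$, level
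$$\tfrac12(\alpha/2)^{t-1}\ge\tfrac12e^{-\pi/\sqrt8}>\tfrac17 .$$
For Borda's rule with $n\ge7$ and unanimous honest voters, a single ballot misleads every node.

## 5 Conclusion and perspectives

When nodes may read their rankings at different times, the worst-case breakdown point of pairwise gossip on the complete graph falls from a constant to $(1+o(1))\,z_r\sqrt{2/N}$. On any graph it is $O(\sqrt{D/N})$.

**Limitations.** Our results concern the worst schedule and the worst reading times. They do not say that the attacks are likely under random edge sampling, and they do not affect the limit of the protocol. The constant $C_r$ is not optimized.

**Perspectives.** We do not know whether the logarithmic term in Theorem 1 is needed. For the square grid, our bounds leave the exponent of $b^\star$ between $1/2$ and $3/4$. It would also be useful to know which local stopping rules restore a constant breakdown point.

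## Outline of the appendices

Appendix A introduces a random walk that controls both sides of Theorem 1. Appendix B proves Proposition 1. Appendix C proves Theorem 1 and Corollary 1, and Appendix D proves Theorem 2.

Throughout, $c(F)=\sum_{v\in F}c_v$, and $T(k)$ is the sum of the $k$ largest levels. We set $T(k)=b$ for $k>N$ and $T(k)=k$ for $k\le0$. The function $T$ is concave on $\mathbb Z$, and averaging never increases it.

## A Preliminaries on a geometric random walk

Let $G,G_1,G_2,\dots$ be independent, with $\mathbb P(G=k)=2^{-k-1}$ for $k\ge0$. Set
$$Z_j=\sum_{i=1}^j(G_i-1),\qquad h_j(\ell)=\mathbb E(\ell-Z_j)_+ .$$
The walk is centered, has variance $2j$, and satisfies $Z_j\ge-j$. For $j\ge1$ and $\ell\in\mathbb Z$,
$$h_j(\ell)\ge h_{j-1}(\ell),\qquad h_j(\ell)=\tfrac12h_{j-1}(\ell+1)+\tfrac12h_j(\ell-1), \tag{3}$$
$$h_j(\ell)-h_j(\ell-1)=\mathbb P(Z_j\le\ell-1). \tag{4}$$
The inequality in (3) is Jensen's. The identity in (3) follows by conditioning on whether $G_j=0$.

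**Lemma A.1.** *For $j\ge1$, we have $\mathbb P(Z_j\le-1)=1/2$ and $h_j(0)=j\binom{2j}j4^{-j}$.*

*Proof.* The variable $Z_j+j$ counts the heads before the $j$-th tail of a fair coin. It is less than $j$ exactly when $j$ tails occur before $j$ heads, which has probability $1/2$. Its law $\pi_k=\binom{j+k-1}k2^{-j-k}$ satisfies $(j-k)\pi_k=2(k+1)\pi_{k+1}-2k\pi_k$. Summing over $0\le k<j$ gives $h_j(0)=2j\pi_j$, which is the stated value. ∎

Write $z=z_r$ and $g(y)=y\Phi(y)+\Phi'(y)=\int_{-\infty}^y\Phi$. Equation (2) says that $z\Phi(z)=rg(z)$. Define
$$A=\frac r{\Phi(z)}=\frac z{g(z)},\qquad s_j=z\sqrt{2j},\qquad f_j(\ell)=\ell-Ah_j(\ell),\qquad p_j(\ell)=A\,\mathbb P(Z_j\le\ell-1).$$
Since $g(z)>z$, we have $r<A<1$. As a function of a real variable, $f_j$ has all its slopes in $[1-A,1]$.

The next lemma says that $f_j$ crosses $0$, and $p_j$ crosses $r$, within a bounded distance of the same point. This is the only place where (2) is used.

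**Lemma A.2.** *There are constants $C_0,K>0$ and $\kappa\in(0,1)$, depending only on $r$, such that:*

1. *$|f_j(s_j)|\le C_0$ for all $j\ge0$;*
2. *$p_j(\ell)\le r$ for $j\ge1$ and $\ell\le s_j-K$;*
3. *$p_j(\ell)\ge r+\kappa/\sqrt j$ for $j\ge1$ and $\ell\ge s_j+K$.*

*Proof.* The steps have a finite third moment. The distribution function of $Z_j/\sqrt{2j}$ is therefore within $O(j^{-1/2})$ of $\Phi$, both uniformly (the Berry–Esseen theorem) and in $L^1(\mathbb R)$ (the mean central limit theorem, see [14]).

Since $h_j(\ell)=\int_{-\infty}^\ell\mathbb P(Z_j\le y)\,dy$, the $L^1$ bound gives $h_j(s_j)=\sqrt{2j}\,g(z)+O(1)$. Item 1 follows from $Ag(z)=z$ and $f_0(0)=0$.

On $[z-1,z+1]$ we have $\Phi'\ge\Phi'(z+1)>0$. Since $A\Phi(z)=r$, the uniform bound yields a constant $K_1$ such that, for $j\ge K_1^2$,
$$A\,\mathbb P(Z_j\le s_j-K_1)\le r,\qquad A\,\mathbb P(Z_j\le s_j+K_1)\ge r+j^{-1/2}.$$
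Take $\kappa=(A-r)/2$ and $K\ge K_1+1$. For each of the finitely many remaining $j$, the function $p_j$ tends to $0$ at $-\infty$ and to $A>r+\kappa$ at $+\infty$. Enlarging $K$ covers these cases. ∎

## B Proof of Proposition 1

The main step is a bound on the weight of every set of nodes. The bound depends on the size of the set, and on the size of its union with the nodes that have already reached level $r$.

**Lemma B.1.** *Let $\Psi_j(k)=\mu-\theta\,h_j(a-k)$, where $\mu\in\mathbb R$, $\theta>0$ and $a\in\mathbb Z$. Assume that:*

- *(H1) $\Psi_j(i+j)\ge i$ for all $0\le i\le b$ and $j\ge0$;*
- *(H2) for all $j\ge1$ and $k\ge0$, either $\Psi_j(k+1)-\Psi_j(k)\le r$ or $\Psi_j(k)\ge k$.*

*If $m$ honest nodes each reach level at least $r$ at some time, then $\Psi_m(0)\ge0$.*

*Proof.* We maintain a set $M$ of marked nodes, initially $B$. Between averaging steps we mark, one at a time, all unmarked nodes of level at least $r$. For $F\subseteq V$, put $j(F)=|(M\cup F)\setminus B|$. We claim that at all times
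$$c(F)\le\Psi_{j(F)}(|F|)\qquad\text{for every }F\subseteq V. \tag{5}$$
Initially this is (H1). Fix $F$ and write $k=|F|$.

*Averaging steps.* The weight of $F$ changes only if some $u\in F$ is averaged with some $v\notin F$. Write $j=j(F)$.

Suppose first that $u\notin M$ and $v\in M$. Then $j(F\cup\{v\})=j$ and $j(F\setminus\{u\})=j-1$. By (3), the new weight of $F$ is
$$\tfrac12c(F\cup\{v\})+\tfrac12c(F\setminus\{u\})\le\tfrac12\Psi_j(k+1)+\tfrac12\Psi_{j-1}(k-1)=\Psi_j(k).$$

In the other cases, the set $F'=(F\setminus\{u\})\cup\{v\}$ satisfies $j(F')\ge j$. The new weight is $\frac12c(F)+\frac12c(F')$. This is at most $\Psi_j(k)$, because $\Psi_j(k)$ is nonincreasing in $j$.

*Marking steps.* Suppose that $v$ is marked. If $v\in F$, neither side of (5) changes. Otherwise the new value $j'\ge1$ of $j(F)$ equals the old value of $j(F\cup\{v\})$. Since $c_v\ge r$,
$$c(F)\le\min\{k,\ \Psi_{j'}(k+1)-r\}\le\Psi_{j'}(k),$$
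where the last inequality is (H2).

This proves (5). Taking $F=\varnothing$ just after the $m$-th marking gives the result. ∎

*Proof of Proposition 1.* First take $\Psi_j(k)=b-2r\,h_j(-k)$. Since $Z_j\ge-j$, we have $\Psi_j(i+j)=b$, so (H1) holds. By (4) and Lemma A.1, every increment with $k\ge0$ is at most $r$, so (H2) holds. Hence $b\ge2r\,h_m(0)$. Lemma A.1 and the inequality $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$ give the first bound.

Next take $\Psi_j(k)=b+C_0+K-Ah_j(b-k)$. Condition (H1) holds because $h_j(b-i-j)\le b-i$ and $A<1$. For (H2), put $\ell=b-k$. The increment of $\Psi_j$ equals $p_j(\ell)$. If it exceeds $r$, then $\ell>s_j-K$ by Lemma A.2, and so
$$\Psi_j(k)-k=C_0+K+f_j(\ell)\ge0 .$$
Lemma B.1 now gives $f_m(b)\ge-C_0-K$. If $b\le s_m$, we also have $f_m(b)\le C_0-(1-A)(s_m-b)$. Therefore $b\ge s_m-(2C_0+K)/(1-A)$. ∎

## C Proof of Theorem 1

### C.1 Lower bound

Apply Proposition 1 with $m=N-b$; its second bound is trivial when $m=0$. We may assume $b\le z\sqrt{2N}$. Then
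$$\sqrt{N-b}\ge\sqrt N-b/\sqrt N\ge\sqrt N-z\sqrt2,$$
which gives the claim after enlarging $C_r$.

### C.2 Two properties of the greedy schedule

Let $T_j$ be the function $T$ after $j$ turns of Algorithm 1. A turn *fails* if its node never exceeds level $r$. After a failed turn, all levels are at most $r$.

**Lemma C.1.** *For $k\ge1$, we have $T_{j+1}(k)\ge\mathbb E\,T_j(k-1+G)$.*

*Proof.* Let $y_1\ge y_2\ge\cdots$ be the levels before the turn, padded with zeros. The new node $v$ meets the nodes of positive level from the last position down to some position $p$.

If $k<p$, the first $k$ nodes are untouched, and the claim follows from the concavity of $T_j$. If $y_k=0$, then $T_{j+1}(k)=b$ and there is nothing to prove.

Otherwise, just after meeting position $k$, node $v$ has level $\sum_{i\ge0}2^{-i-1}y_{k+i}$. The set formed by $v$ and the first $k-1$ nodes then has weight
$$T_j(k-1)+\sum_{i\ge0}\mathbb P(G>i)\,y_{k+i}=\mathbb E\,T_j(k-1+G).$$
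The rest of the turn takes place inside this set and preserves its weight. ∎

**Lemma C.2.** *Let $\eta\in(0,1)$ and $L=2+\log_2(1/\eta)$. If the $k$-th largest level after $j$ turns exceeds $r+\eta$, then $T_j(k')\ge k'-L$ for all $0\le k'\le k$.*

*Proof.* List the excesses $c_v-r$ of the nodes with level in $(r,1)$, in decreasing order. We claim that every entry after the first, except possibly the last, is at most half of its predecessor.

The list is empty initially and after a failed turn. In a successful turn, every node met before the last one ends at level at most $r$. The last node met has some level $y>r$. It and the new node end with equal excesses, which are at most $(y-r)/2$.

If $y<1$, the turn thus deletes the entries after $y-r$ and replaces $y-r$ by two equal entries that are at most half as large. If $y=1$, the new list consists of two entries. The claim is preserved in both cases.

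The $i$-th entry is therefore less than $2^{2-i}$, so at most $L$ nodes have level in $(r+\eta,1)$. Hence all but at most $L$ of the $k'$ largest levels equal $1$. ∎

### C.3 Upper bound

Take $\eta=\kappa/\sqrt N$ in Lemma C.2, and set
$$K'=C_0+K+1+z\sqrt2,\qquad k_0=\Big\lfloor\frac L{1-r}\Big\rfloor+1,\qquad b=\Big\lceil s_N+k_0+\frac{K'+C_0}{1-A}\Big\rceil .$$
Then $b\le z\sqrt{2N}+C_r\log N$, and we may assume $b<N$. Define
$$\Psi_j(k)=b-L-K'-Ah_j(b-k)=(k-L)+f_j(b-k)-K'.$$
We prove by induction on $j\le N-b$ that
$$T_j(k)\ge\min\{k-L,\ \Psi_j(k)\}\qquad\text{for all }k\ge0. \tag{6}$$
For $j=0$ this holds because $T_0(k)=\min(k,b)$ and $\Psi_0\le b$. Assume (6) for $j$, and put $k^*=b-\lceil s_{j+1}+K\rceil\ge0$.

*Indices above $k^*$.* For $k\ge k^*$ we have $b-k\le s_j+z\sqrt2+K+1$. Thus $f_j(b-k)\le K'$, and (6) reads $T_j(k)\ge\Psi_j(k)$. For $k\ge k^*+1$, Lemma C.1 gives
$$T_{j+1}(k)\ge\mathbb E\,\Psi_j(k-1+G)=\Psi_{j+1}(k).$$

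*Indices up to $k^*$.* For $k\le k^*$, Lemma A.2 gives
$$\Psi_{j+1}(k+1)-\Psi_{j+1}(k)=p_{j+1}(b-k)\ge r+\eta .$$
Consider $k=k^*,k^*-1,\dots,0$ in this order. As long as the $(k+1)$-th largest level is at most $r+\eta$, we obtain
$$T_{j+1}(k)\ge T_{j+1}(k+1)-r-\eta\ge\Psi_{j+1}(k).$$
As soon as that level exceeds $r+\eta$, Lemma C.2 gives $T_{j+1}(k')\ge k'-L$ for all the remaining indices $k'$. This completes the induction.

By the choice of $b$, for every $j\le N$,
$$f_j(b-k_0)\ge-C_0+(1-A)(b-k_0-s_j)\ge K'.$$
So (6) yields $T_j(k_0)\ge k_0-L>rk_0$ after every turn. Some level therefore exceeds $r$ after every turn, and no turn fails. ∎

### C.4 Proof of Corollary 1

For item 1, let $B$ be the set of voters who prefer $i$ to $j$. A node's estimate of $p_{ij}$ is exactly its level, so Section C.1 applies with $r=1/2$.

For item 2, choose $B$ among the voters who cast $\sigma$, and apply Section C.3 with $r=1/2$. When a node's level exceeds $1/2$, all its estimated majorities agree with $\sigma$, whatever the other ballots are. The nodes of $B$ output $\sigma$ at time $0$. ∎

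## D Proof of Theorem 2

### D.1 Upper bound

To *pool* a set is to replace its levels by their mean. Pooling a connected set is the limit of cycling through its edges. We will use finitely many poolings and obtain strict inequalities, so a finite schedule achieves the same conclusion.

Consider a sequence of poolings of sets $U_1,\dots,U_q$, each of size at most $w$. Assume that the steps involving any given node form an interval, and that the nodes involved in no step have level $0$. A node *enters* at its first step and *leaves* at its last.

We call the sequence an *upward pass* if the initial levels satisfy $c_u\le c_v$ whenever $u$ enters strictly before $v$. A *downward pass* is defined by the reverse inequality.

**Lemma D.1.** *The successive pooled values are nondecreasing in an upward pass and nonincreasing in a downward pass. If $T$ and $T'$ are the functions before and after a pass, then*
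$$T'(k)\ge\mathbb E\,T(k+Y)\qquad\text{for all }k\in\mathbb Z,$$
*where $Y$ is centered, has variance at most $w^2$, and has a law that depends only on $w$ and the direction.*

*Proof.* Consider an upward pass with pooled values $\mu_1,\dots,\mu_q$. The value $\mu_{s-1}$ is an average of initial levels of nodes that have already entered. It is therefore at most the level of any node yet to enter, and $\mu_s\ge\mu_{s-1}$.

It follows that $U_s$ occupies the positions $a_s+1,\dots,a_s+|U_s|$ in a decreasing ordering of the levels, where $a_s$ counts the nodes that enter after step $s$. Step $s$ changes $T$ only strictly between $a_s$ and $a_s+|U_s|$. Note that $a_s$ is nonincreasing.

Fix $k$. Let $\widetilde T$ be the function just after the last step $s$ with $a_s<k<a_s+|U_s|$, and let $\widetilde T=T$ if there is no such step. Then
$$\widetilde T(k)=T'(k),\qquad\widetilde T(k+1)\ge T'(k+1),\qquad\widetilde T(k+1-w)=T(k+1-w).$$
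The last equality holds because $k+1-w\le a_s$. By the concavity of $\widetilde T$,
$$T'(k)\ge\tfrac1w\,T(k+1-w)+\big(1-\tfrac1w\big)\,T'(k+1).$$
Iterating gives the claim with $Y=\Gamma+1-w$, where $\mathbb P(\Gamma=i)=\frac1w(1-\frac1w)^i$ for $i\ge0$. The remainder vanishes because $T'$ grows at most linearly. The variable $\Gamma$ has mean $w-1$ and variance $w(w-1)$.

In a downward pass, the pooled positions end at the number of nodes that have entered so far, which is nondecreasing. The same argument gives
$$T'(k)\ge\tfrac1w\,T(k-1+w)+\big(1-\tfrac1w\big)\,T'(k-1),$$
and hence the claim with $-Y$ in place of $Y$. ∎

**Decomposing the graph.** Put $d=D+1$. Take a breadth-first spanning tree and label its nodes in postorder, so that the subtree of $v$ is an interval of labels ending at $v$. Cut the labels into consecutive blocks $I_1,\dots,I_m$ of size $d$, the last possibly shorter. Let $C_s$ consist of $I_s$ and all its ancestors. These sets have three properties.

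- Every ancestor outside $I_s$ is an ancestor of the last node of $I_s$, so $|C_s|\le2d$.
- Their unions and intersections contain the root and are closed under taking ancestors, so they are connected.
- A node $v$ lies in $C_s$ exactly when its subtree meets $I_s$. These indices $s$ form an interval that ends at the block of $v$.

**The schedule.** Let $b$ be the least multiple of $d$ that exceeds $\sqrt{8Nd}/(1-r)$. Since $d\le N$, we have $b\le4\sqrt{Nd}/(1-r)$. We may assume $b<N$. Write $b=(j_0-1)d$ and corrupt $B=I_1\cup\dots\cup I_{j_0-1}$. For $j=j_0,\dots,m$, perform the following round.

1. Pool $C_j\cup C_s$ for $s=1,\dots,j$.
2. If $j<m$, pool $(C_j\cap C_{j+1})\cup C_s$ for $s=j,\dots,1$.

All these sets are connected and have size at most $w=4d$. In each part, the steps involving a given node form an interval, and the nodes not involved have level $0$. We check by induction that part 1 is an upward pass and part 2 a downward pass.

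In the first round, every node that enters part 1 after its first step belongs to $B$ and has level $1$. So this is an upward pass.

In any round, a node leaves part 1 at the same index $s$ at which it enters part 2. By Lemma D.1, the levels are nondecreasing in that index. So part 2 is a downward pass.

A node of $C_1\cup\dots\cup C_j$ leaves part 2 at index $1$ if it lies in $C_{j+1}$, since it then also lies in $C_j$. Otherwise it leaves at the least $s$ for which it lies in $C_s$. In both cases it enters part 1 of the next round at that same index, and by Lemma D.1 the levels are nondecreasing in this index. The other nodes of $C_{j+1}$ have level $0$ and enter first. So the next part 1 is an upward pass.

**Conclusion.** There are at most $2(m-1)\le2N/d$ passes, and initially $T(k)=\min(k,b)$. By Lemma D.1, after any number of passes there is a centered variable $Y$ of variance at most $32Nd$ such that
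$$T(b)\ge\mathbb E\min(b+Y,b)=b-\tfrac12\mathbb E|Y|\ge b-\sqrt{8Nd}>rb .$$
The largest level therefore exceeds $r$. At the end of part 1 of round $j$, every node of $I_j$ has the largest level. Hence every honest node is misled. ∎

### D.2 Lower bound

The *transfer* of a step that averages levels $x\ge y$ is $(x-y)/2$. Call the step *high* if $(x+y)/2>r/2$.

**Lemma D.2.** *In any schedule, the transfers of the high steps sum to at most $2b^2/r$.*

*Proof.* The quantity $\sum_{1\le k\le2b/r}T(k)$ is nonnegative and is initially at most $2b^2/r$. None of its terms ever increases.

Consider a high step with mean $\mu$, and suppose that exactly $k-1$ other nodes have level above $\mu$. Then $k\mu\le b$, so $k\le2b/r$. If these nodes have total weight $W$, then $T(k)\ge W+x$ before the step and $T(k)=W+\mu$ after it. So $T(k)$ falls by at least the transfer. ∎

We also use the following result of Häggström [5]. *On a path, any vector $\xi$ obtained from a unit mass at $v$ by edge averagings is unimodal, and it satisfies $\xi(u)\le1/(|u-v|+1)$ for all $u$.* Averaging matrices are symmetric, so this applies to row $v$ of any product of them.

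It has the following consequence. Suppose that $B$ has density at most $\gamma$ in every interval containing $v$. Let $\xi$ have a mode at distance $e$ from $v$. Each nonempty set $\{\xi>y\}$ is an interval, and adding at most $e$ nodes extends it to an interval containing $v$. Hence
$$\xi(B)=\int_0^{\max\xi}|B\cap\{\xi>y\}|\,dy\le\gamma\,(1+e\max\xi)\le2\gamma. \tag{7}$$

Now let $\mathcal G$ have $q\ge2$ legs of $\ell$ nodes each, so that $N=q\ell+1$ and $D=2\ell$. Suppose that every node reaches level $r$ and, for a contradiction, that $b<r\ell\sqrt q/65$.

At least $q/2$ legs contain at most $2b/q\le2r\ell/65$ corrupted nodes. Fix such a leg and number it $1,\dots,\ell$, with the hub as node $0$. Consider the intervals of the leg in which $B$ has density above $r/8$. A minimal subfamily with the same union covers each node at most twice, so the union has at most $32\ell/65<\ell/2$ nodes. Choose a node $v>\ell/2$ outside it.

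For $1\le i\le v$, let $F_i$ be the total transfer of the high steps on the edge $(i-1,i)$. We follow the vector $(c-r/2)_+$ on the path $\{i,\dots,\ell\}$.

- Initially it is at most the indicator of $B$.
- After a step inside the path, it is at most its averaged version, by convexity.
- A step on $(i-1,i)$ raises its entry at $i$ only if the step is high, and then by at most the transfer.

Consider a time at which $c_v\ge r$. By linearity, (7) and Häggström's bound,
$$\frac r2\le\frac r4+\frac{F_i}{v-i+1}.$$
Therefore $\sum_{i\le v}F_i\ge rv^2/8\ge r\ell^2/32$.

Summing over the chosen legs and applying Lemma D.2 gives $qr\ell^2/64\le2b^2/r$. Thus $b\ge r\ell\sqrt{q/128}$, a contradiction. We conclude that
$$b^\star(\mathcal G)\ge\frac{r\ell\sqrt q}{65}\ge\frac{r\sqrt{ND}}{130}. \qquad ∎$$
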